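\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\nn}{\mathfrak{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[Balanced independent sub-domains]{Balanced independent sub-domains for undiscounted exit problems, and the limits of their parallel speed-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Hamilton--Jacobi--Bellman equation can be solved in parallel, with no exchange of data, on sub-domains located by a coarse computation. The gain depends on the volume of the largest sub-domain. We estimate this volume for undiscounted exit problems in $\Omega\subset\R^n$, $n\ge2$, with Lipschitz data and value function. We give a recursive reconstruction algorithm and prove that it almost surely balances the load after an arbitrarily small random perturbation of the running cost. At coarse accuracy $\eps$, the largest of $m$ sub-domains has volume $(1+o(1))|\Omega|/m$ whenever $m=o(\eps^{-\kappa(n-1)})$, where $\kappa>0$ depends only on the smoothness of the perturbation. For smooth, strongly convex problems with a smooth noncharacteristic boundary, no perturbation is needed and one can take $\kappa=1/2$, which is optimal. Without smoothness or perturbation the conclusion can fail: for the eikonal equation with a $C^\alpha$ cost, $0<\alpha<2$, the best speed-up has worst-case order exactly $(\log m)^{2(n-1)/(2-\alpha)}$.
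\end{abstract}

\maketitle

\section{Introduction}

Dynamic programming reduces an optimal control problem to a Hamilton--Jacobi equation, whose viscosity solution is the value function \cite{BCD,CS}. The equation has to be solved on the whole state space, so it is natural to share the grid among several processors. In classical domain decomposition \cite{CFLS}, and in parallel sweeping and marching methods \cite{Z,CV}, the processors exchange values repeatedly.

These exchanges can be avoided if the sub-domains follow the optimal trajectories. Building on \cite{AB,NK}, Cacace, Cristiani, Falcone and Picarelli \cite{CCFP} split the boundary into pieces and transport the pieces along a coarse feedback. Festa \cite{F}, using the minimum property of \cite{FV}, replaces the feedback by one auxiliary value function $v_i$ for each piece. His approximate \emph{independent sub-domains} are the sets $\{v_i\le v+\eps\}$, where $\eps$ reflects the error of the coarse computation. The fine problem is solved separately on each set, and the results are assembled by a minimum.

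The method is useful only if the largest sub-domain is small, and \cite{F} ends with two difficulties on this point. The first is imbalance: in one test the largest of four exact sub-domains fills $42\%$ of the domain. The second is overlap: in another test a sub-domain of true size $25\%$ is still reconstructed at $36\%$ on the finest grid tried. For the first difficulty, \cite{F} suggests refining the partition of the boundary. This cannot work in general. For the distance function of an L-shaped domain, for example, a whole sector exits through the re-entrant corner. The multi-level remedy outlined in \cite{CF} passes boundary values from one level to the next, and so gives up independence. We know of no earlier estimate of the speed-up that independent sub-domains can give.

This paper provides such estimates for one-player, undiscounted exit problems. Let $\beta(m,\eps)$ be the least possible volume of the largest of $m$ independent sub-domains, when they must be chosen knowing the running cost only up to $\eps$. Perfect efficiency means $\beta=|\Omega|/m$. We find three regimes.
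\begin{itemize}
\item Suppose that the data and the value function are Lipschitz, with no convexity or further smoothness. Add to the running cost an arbitrarily small random function, of any prescribed finite smoothness. Then almost surely, for all $m$ and all small $\eps$,
\[
\beta(m,\eps)\le(1+C\eps^\nu)\frac{|\Omega|}{m}+C\eps^{\kappa(n-1)}.
\]
The exponents $\nu,\kappa>0$ depend neither on the control system nor on the dimension (Theorem \ref{t:generic}).
\item For smooth, strongly convex problems with a smooth noncharacteristic boundary, no perturbation is needed, and refining the boundary does work. The efficiency tends to $1$ if $m\eps^{(n-1)/2}\to0$ (Theorem \ref{t:smooth}). For the distance function of a domain with a flat boundary piece it tends to $0$ if $m\eps^{(n-1)/2}\to\infty$, however the sub-domains are chosen (Proposition \ref{p:sharp}).
\item On a domain with a flat boundary piece, and for each $0<\alpha<2$, there is an eikonal equation with a $C^\alpha$ cost for which $m$ processors give a speed-up of at most $C(\log m)^{2(n-1)/(2-\alpha)}$, for every $\eps>0$. This order is attained for every eikonal equation with a $C^\alpha$ cost, once $\eps$ is small enough (Theorem \ref{t:rough}).
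\end{itemize}

The closest quantitative work is that of Akian, Gaubert and Liu \cite{AGL}. They use coarse grids to confine the optimal trajectories between one source and one target, and bound the cost under a stiffness assumption. Here all starting points have to be served at once, including those with many optimal trajectories. Qualitative results on the generic uniqueness of minimizers are in \cite{Ma,BN,BMN}. Our substitute for them is Lemma \ref{l:iso}, which bounds the expected number of nearly optimal patterns independently of the number of random parameters. It is a continuous relative of the isolation lemmas of \cite{MVV,BV}. We also use randomly shifted grids (cf.\ \cite{HM}), the splitting of a tree along a linear order (cf.\ \cite{WS}), and Minty's change of variables \cite{Mi}. The counterexample exploits the branching of geodesics below $C^2$ regularity, a phenomenon that goes back to \cite{Ha}.

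Section 2 defines $\beta$ and reduces its upper bounds to a covering problem. Section 3 presents the recursive algorithm. Section 4 proves the results above.

\section{Formulation and a covering property}

Let $\Omega\subset\R^n$, $n\ge2$, be bounded and open, with $|\partial\Omega|=0$, and put $d(x)=\dist(x,\R^n\setminus\Omega)$. Let $A$ be a compact subset of a Euclidean space. The dynamics $f:\R^n\times A\to\R^n$ is bounded, continuous, and Lipschitz in $x$ uniformly in $a$.

A \emph{path} from $x$ is a pair $\gamma=(y,a)$, defined on some $[0,T]$ with $T\ge0$, such that $a$ is measurable, $\dot y=f(y,a)$ and $y(0)=x$. A \emph{trajectory} is a path that starts in $\Ob$ and ends when it first meets $\partial\Omega$. A \emph{running cost} is a bounded continuous function $l$ on $\R^n\times A$ with $\inf l>0$. The value $v(x)=v_l(x)$ is the infimum of $\int_0^Tl(y,a)\,dt$ over the trajectories from $x$, and $v=0$ outside $\Omega$. Our basic hypotheses are
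\begin{gather}
l\text{ is Lipschitz in }x,\text{ uniformly in }a;\tag{H0}\label{H0}\\
v\le L\,d\quad\text{for some constant }L.\tag{H1}\label{H1}
\end{gather}
The second holds whenever $v$ is Lipschitz, which is the standing assumption of \cite{F}. The function $v$ is then the viscosity solution, vanishing on $\partial\Omega$, of
\[
H(x,Dv)=0\ \text{ in }\Omega,\qquad H(x,p)=\max_{a\in A}\{-f(x,a)\cdot p-l(x,a)\}.
\]
A smooth exit cost $g$ with $\inf(l+f\cdot Dg)>0$ can be absorbed in the running cost. Constants $C,c>0$ depend on the problem but never on $m$ or on the small parameters.

A coarse computation cannot distinguish $l$ from nearby costs, so the sub-domains that it selects must serve all of them.

\begin{definition}\label{d:ind}
Closed sets $\Sigma_1,\dots,\Sigma_m\subset\Ob$ form an \emph{$\eps$-independent decomposition} for $l$ if there are maps $W_i$, with values in $(-\infty,+\infty]$, such that
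\begin{equation}\label{e:min}
v_{l'}(x)=\min_{1\le i\le m}W_i\big(x,\,l'|_{\Sigma_i\times A}\big)
\end{equation}
for all $x\in\Omega$ and all running costs $l'$ with $\|l'-l\|_\infty\le\eps$. We let $\beta_l(m,\eps)$ be the infimum of $\max_i|\Sigma_i|$ over such decompositions.
\end{definition}

The \emph{local solvers} $W_i$ are arbitrary. They may use any information about $l$, such as boundary values taken from a coarse solution. Formula \eqref{e:min} is exact, so $\eps$ does not enter the final error.

The ratio $\max_i|\Sigma_i|/|\Omega|$ is the quantity tabulated in \cite{F}. We call $|\Omega|/\beta$ the \emph{speed-up} and $|\Omega|/(m\beta)$ the \emph{efficiency}. Raising the cost near a point $x\in\Omega$ changes a finite value $v(x)$. Hence the $\Sigma_i$ must cover $\Omega$, and the efficiency is at most $1$.

It is convenient to let paths stop anywhere. Fix a multiple $G$ of $d$ with $G\ge2v$, and set
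\[
s_\gamma=\int_0^Tl(y,a)\,dt,\qquad J(\gamma)=s_\gamma+G(y(T)).
\]
A path from $x$ is \emph{$\eps$-optimal} if $J(\gamma)\le v(x)+\eps$. For $0\le s\le s_\gamma$, let $\hat\gamma(s)$ be the point of the path at which the remaining running cost is $s$. For $s>s_\gamma$ put $\hat\gamma(s)=x$. The curve $\hat\gamma$ is Lipschitz with constant $M=\sup(|f|/l)$.

\begin{lemma}\label{l:basic}
Assume \eqref{H0}, \eqref{H1}. Then $v(x)$ is the infimum of $J$ over the paths from $x$, and $v$ is Lipschitz on $\R^n$. If $\gamma$ is $\eps$-optimal, then so are its tails, $G(y(T))\le2\eps$, and
\begin{equation}\label{e:clock}
|v(\hat\gamma(s))-s|\le\eps\qquad(0\le s\le s_\gamma).
\end{equation}
\end{lemma}

\begin{proof}
By dynamic programming, $v(y(t))+\int_0^tl$ is nondecreasing along every path. Hence $J(\gamma)\ge v(x)+\frac12G(y(T))$, and $J-v$ does not increase when a path is replaced by a tail. Since $G$ vanishes at the end of a trajectory, this gives the formula for $v$ and the two statements on tails and on $G$. For an $\eps$-optimal path it also gives
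\[
s-\eps\le v(\hat\gamma(s))\le s+\tfrac12G(y(T))\le s+\eps.
\]
The $1$-optimal paths have bounded duration. Using the same control from two starting points, Gronwall's lemma shows that $v$ is Lipschitz.
\end{proof}

\begin{proposition}\label{p:cover}
Assume \eqref{H0}, \eqref{H1}. There is $C_0$ such that the following holds for small $\eps$. If every $C_0\eps$-optimal trajectory lies in one of the closed sets $\Sigma_i\subset\Ob$, then these sets form an $\eps$-independent decomposition. One can take for $W_i$ the value function with state constraint $\Sigma_i$.
\end{proposition}

\begin{proof}
For small $\eps$ we have $l/2\le l'\le3l/2$. The $1$-optimal trajectories of all such costs have duration at most a common $T_*$. Thus $|v_{l'}-v_l|\le T_*\eps$, and every $\eps$-optimal trajectory for $l'$ is $(2T_*+1)\eps$-optimal for $l$. So the infimum defining $v_{l'}$ is unchanged when it is restricted to trajectories lying in some $\Sigma_i$.
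\end{proof}

\section{Recursive reconstruction of the sub-domains}

The algorithm of \cite{F} sorts the trajectories by their exit points. We sort them again at a sequence of levels of the remaining cost. This separates trajectories that merge before they exit. As in \cite{F}, only value functions are computed, and no feedback is needed. Throughout this section we assume \eqref{H0}, \eqref{H1} and $0<4\eps\le\tau\le1$.

Let $\mathcal Q_0,\mathcal Q_1,\dots$ be grids of closed cubes of side $\tau$, with independent uniform random shifts. Let $\theta$ be uniform in $[0,1)$ and independent of them. Put $s_0=0$ and $s_k=(k-\theta)\tau$ for $k\ge1$. A \emph{word} is a sequence $w=(Q_0,\dots,Q_k)$ with $Q_j\in\mathcal Q_j$. Its auxiliary value function is
\[
v_w(x)=\inf\Big\{J(\gamma)+\sum_{j=0}^k\dist(\hat\gamma(s_j),Q_j)\ :\ \gamma\text{ from }x,\ s_k\le s_\gamma\le s_{k+1}\Big\}.
\]
These functions are computed one letter at a time. Let $\mathcal T_tu(x)=t+\inf u(y(t))$, where the infimum is over the solutions of $\dot y=f(y,a)/l(y,a)$ with $y(0)=x$. This is the solution operator of a standard Hamilton--Jacobi Cauchy problem. Starting from $u_{(Q_0)}=G+\dist(\cdot,Q_0)$, we have
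\begin{equation}\label{e:rec}
u_{(w,Q)}=\mathcal T_{s_{k+1}-s_k}u_w+\dist(\cdot,Q),\qquad v_w=\min_{0\le t\le s_{k+1}-s_k}\mathcal T_tu_w .
\end{equation}

To leave room for numerical errors, we let $E_w$ be any closed set with
\begin{equation}\label{e:sand}
\{x\in\Ob:v_w\le v+\eps\}\subset E_w\subset\{x\in\Ob:v_w\le v+3\eps\}.
\end{equation}
Such a set is obtained by computing $v_w-v$ with error at most $\eps$ and comparing the result with $2\eps$.

\medskip
\begin{center}
{\sc Recursive Reconstruction Algorithm (RRA).}
\end{center}
\begin{enumerate}
\item[1)] (Growth of the tree) Examine the words $(Q_0)$ such that $Q_0$ meets $\partial\Omega$. Discard an examined word $w$ if $E_w=\emptyset$. Otherwise retain it, and examine its extensions by one cube lying within distance $(M+2)\tau$ of its last cube.
\item[2)] (Balancing) List the retained words lexicographically, each word before its extensions. Cut the list into $m$ consecutive blocks, so that the sum of $|E_w|$ over each block is at most $\frac1m\sum_w|E_w|+\max_w|E_w|$.
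\item[3)] (Sub-domains) Let $\Sigma_i$ be the union of the sets $E_w$ over the words of block $i$ and all their prefixes.
\end{enumerate}
\medskip

Step 2 is done by cutting where the partial sums cross the multiples of $\frac1m\sum_w|E_w|$. The overlap is controlled by
\[
\nn(x)=\#\{w:\ v_w(x)<v(x)+4\eps\}.
\]
This function is jointly measurable in $x$, $\theta$ and the shifts, because each $v_w$ is continuous in them. Let $N(x,\eps,\rho)$ be the least number of classes into which the $\eps$-optimal paths from $x$ can be divided, so that $\|\hat\gamma-\hat\gamma'\|_\infty\le\rho$ within each class.

\begin{proposition}\label{p:tree}
The algorithm terminates, and every $\eps$-optimal trajectory lies in one of the sets $\Sigma_i$. Moreover
\begin{equation}\label{e:tree}
|\Sigma_i|\le\frac1m\int_\Omega\nn\,dx+C\tau^{n-1}.
\end{equation}
If $4\eps\le\rho\le\tau$, the mean over $\theta$ and the shifts satisfies
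\begin{equation}\label{e:mean}
\E\,\nn(x)\le e^{C\rho/\tau^2}N(x,4\eps,\rho)\qquad(x\in\R^n).
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $w=(Q_0,\dots,Q_k)$ is counted by $\nn(x)$. Then there is a $4\eps$-optimal path $\gamma$ from $x$ with
\begin{equation}\label{e:wit}
s_k\le s_\gamma\le s_{k+1},\qquad\dist(\hat\gamma(s_j),Q_j)\le4\eps\quad(0\le j\le k).
\end{equation}
It follows that $k+1\le C/\tau$ and $\dist(x,Q_k)\le C\tau$. Hence the algorithm terminates, and $|E_w|\le C\tau^n$.

Let $\gamma$ be an $\eps$-optimal trajectory. Choose $k$ with $s_k\le s_\gamma\le s_{k+1}$, and cubes $Q_j\ni\hat\gamma(s_j)$ for $j\le k$. Since the tails of $\gamma$ are $\eps$-optimal, $\hat\gamma(s)\in E_{(Q_0,\dots,Q_j)}$ whenever $j\le k$ and $s_j\le s\le s_{j+1}$. So $(Q_0,\dots,Q_k)$ and its prefixes are retained, and $\gamma$ lies in the sub-domain of the block containing this word.

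A word and its extensions form an interval of the list. Therefore, if a prefix of a word of block $i$ is not itself in the block, it is a prefix of the first word of the block. There are at most $C/\tau$ such prefixes, each contributing a volume at most $C\tau^n$. Since $\sum_w|E_w|\le\int_\Omega\nn$, this proves \eqref{e:tree}.

For \eqref{e:mean} we use an elementary fact. If $B$ has diameter at most $D$, then for a uniformly shifted grid of side $\tau$,
\begin{equation}\label{e:shift}
\E\,\#\{\text{cubes meeting }B\}\le(1+D/\tau)^n .
\end{equation}
Fix a representative $\gamma^*$ of each of the $N(x,4\eps,\rho)$ classes. By \eqref{e:wit} and \eqref{e:clock}, every word counted by $\nn(x)$ has two properties. First, $[s_k,s_{k+1}]$ meets $[v(x)-\rho,v(x)+\rho]$. Second, for some representative, $\dist(\hat\gamma^*(s_j),Q_j)\le2\rho$ for all $j\le k$.

Given $\theta$, $k$ and $\gamma^*$, the mean number of words with the second property is at most $(1+4\rho/\tau)^{n(k+1)}$, by independence of the shifts. The mean number of $k$ with the first property is at most $1+2\rho/\tau$. Since $k+1\le C/\tau$, we obtain \eqref{e:mean}.
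\end{proof}

\begin{corollary}\label{c:unique}
Assume \eqref{H0}, \eqref{H1}. Suppose that, for almost every $x\in\Omega$, the uniform diameter of $\{\hat\gamma:\gamma\text{ is $\eps$-optimal from }x\}$ tends to $0$ with $\eps$. Then $\beta_l(m,\eps)\to|\Omega|/m$ as $\eps\to0$, for every $m$.
\end{corollary}

\begin{proof}
Fix $\rho\le\tau$. The numbers $N(x,4\eps,\rho)$ are uniformly bounded by the Arzel\`a--Ascoli theorem, and for almost every $x$ they equal $1$ when $\eps$ is small. By Fatou's lemma and Propositions \ref{p:cover} and \ref{p:tree},
\[
\limsup_{\eps\to0}\beta_l(m,\eps)\le e^{C\rho/\tau^2}|\Omega|/m+C\tau^{n-1}.
\]
Let $\rho\to0$ and then $\tau\to0$.
\end{proof}

The corollary applies to the distance function of any domain, including the L-shaped one, since almost every point has a unique nearest boundary point.

\section{Application to parallel computing}

\subsection{Almost every running cost}

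Fix a smooth $\psi\ge0$, supported in $[-1,1]^n$, with $\sum_{j\in\Z^n}\psi(\cdot-j)=1$. Put $\psi_{k,j}(x)=\psi(2^kx-j)$, and let $\mathcal J_k$ be the set of $j$ for which the support of $\psi_{k,j}$ meets $\Ob$. For $r>1$ define
\[
\Psi=\sum_{k\ge0}2^{-rk}\sum_{j\in\mathcal J_k}\xi_{k,j}\,\psi_{k,j},
\]
where the $\xi_{k,j}$ are independent with density $\frac12e^{-|\xi|}$. By the Borel--Cantelli lemma, $\max_j|\xi_{k,j}|=O(k)$ almost surely. So $\Psi\in C^{r'}$ for all $r'<r$, and in particular $\Psi$ is Lipschitz. The probability of the event
\[
\mathcal P_\sigma=\{\sigma\|\Psi\|_\infty\le\tfrac12\inf l\}
\]
tends to $1$ as $\sigma\to0$.

\begin{theorem}\label{t:generic}
Assume \eqref{H0}, \eqref{H1}. Let $r>1$, $\sigma>0$ and $0<\kappa<1/(2r+6)$. There is $\nu=\nu(r,\kappa)>0$ such that the following holds almost surely on $\mathcal P_\sigma$. For the cost $\tilde l=l+\sigma\Psi$ there are constants $C,\eps_0>0$ such that
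\[
\beta_{\tilde l}(m,\eps)\le(1+C\eps^\nu)\frac{|\Omega|}{m}+C\eps^{\kappa(n-1)}
\qquad\text{for all }m\ge1,\ 0<\eps\le\eps_0 .
\]
The bound is achieved by RRA, with suitable parameters and shifts. In particular, the efficiency tends to $1$ when $m\eps^{\kappa(n-1)}\to0$.
\end{theorem}

For the proof it is not enough to know that $N=1$ at most points, because $N$ can be exponentially large in $1/\rho$ at the others. We need its mean. The next lemma bounds it, and the bound does not involve the number of random parameters. This is why $\kappa$ is independent of $n$.

\begin{lemma}\label{l:iso}
Let $\mathcal J$ be a finite set, $b,\eps>0$ and $0<t_0\le T$. Let $Z$ be a nonempty compact convex set of pairs $(c,o)\in\R\times[0,\infty)^{\mathcal J}$ with $\sum_jo_j\le T$. Let $\xi_j$ and $t_j$, $j\in\mathcal J$, be independent, where $\xi_j$ has density $\frac1{2b}e^{-|\xi|/b}$ and $t_j$ is uniform in $[2t_0,3t_0]$.

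Let $Z_\eps$ be the set of points of $Z$ at which $c+\xi\cdot o$ is within $\eps$ of its minimum. Let $\mathcal N\ge1$ be the number of sets $S\subset\mathcal J$ such that some point of $Z_\eps$ has $o_j=t_j$ for all $j\in S$. Then:
\begin{itemize}
\item[(a)] the pattern $\{j:o_j>t_j\}$ takes at most $\mathcal N$ values on $Z_\eps$;
\item[(b)] if $q:=21\,T\sqrt{\eps/(b\,t_0^3)}<1$, then $\E\,\mathcal N\le1/(1-q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A family $\mathcal F$ of subsets of $\mathcal J$ \emph{shatters} $S$ if every subset of $S$ has the form $F\cap S$ with $F\in\mathcal F$. Pajor's lemma \cite{P} states that $\mathcal F$ shatters at least $\#\mathcal F$ sets. Suppose that the family of patterns shatters $S$. The projection of $Z_\eps$ on the coordinates $(o_j)_{j\in S}$ is compact and convex, and it meets every closed orthant with vertex $(t_j)_{j\in S}$. No hyperplane can strictly separate it from this vertex, so it contains the vertex. Thus $S$ is counted by $\mathcal N$.

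(b) Put $\lambda=b/t_0$ and $\eta=\sqrt{2\eps/\lambda}$. Then $2e^2\eta T/t_0^2\le q$, and so $\eta<t_0$. For $S\subset\mathcal J$ define
\[
\Phi_S(\xi;c,o)=c+\xi\cdot o+\frac\lambda2\sum_{j\in S}(o_j-t_0)_+^2 .
\]
The function $\min_Z\Phi_S$ is concave in $\xi$, hence differentiable almost everywhere. Where it is differentiable, the component $o$ of every minimizer equals its gradient, which we call $o^S(\xi)$. Say that $S$ is \emph{active} if $o^S_j(\xi)>t_0$ for all $j\in S$.

We first claim that, almost surely, at most $(T/t_0)^s$ sets of size $s$ are active. Let $S$ be active and $S'\subsetneq S$. Suppose that $o_j^{S'}\le t_0$ for all $j\in S\setminus S'$. Since $\Phi_S\ge\Phi_{S'}$, a minimizer of $\Phi_{S'}$ then also minimizes $\Phi_S$. This gives $o^S=o^{S'}$, a contradiction. Hence $S$ can be built from $\emptyset$ by adding to the current set $S'$, at each step, an index $j$ with $o_j^{S'}>t_0$. There are at most $T/t_0$ such indices, and the claim follows.

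Next suppose that $S$ is counted by $\mathcal N$. Put $\xi'_j=\xi_j-\lambda(t_j-t_0)$ for $j\in S$, and $\xi_j'=\xi_j$ otherwise. Up to a term independent of $(c,o)$,
\[
\Phi_S(\xi';c,o)=c+\xi\cdot o+\lambda\sum_{j\in S}h_j(o_j),
\]
where
\[
h_j(u)=\tfrac12(u-t_0)_+^2-(t_j-t_0)(u-t_0)+\tfrac12(t_j-t_0)^2 .
\]
We have $h_j(u)=\frac12(u-t_j)^2$ for $u\ge t_0$, and $h_j(u)\ge t_0^2/2$ for $u\le t_0$. The sum vanishes at some point of $Z_\eps$. So at a minimizer of $\Phi_S(\xi';\cdot)$ it is at most $\eps/\lambda=\eta^2/2$. Therefore, outside a null event, $|o^S_j(\xi')-t_j|\le\eta$ for all $j\in S$.

For fixed $(t_j)$, the translation $\xi\mapsto\xi'$ moves $|S|$ coordinates by at most $2b$ each. It changes the density by a factor at most $e^{2|S|}$. Making this change of variables and then integrating in $(t_j)$, we get
\begin{align*}
\PP(S\text{ is counted})&\le e^{2|S|}\,\PP\big(|o_j^S(\xi)-t_j|\le\eta\text{ for all }j\in S\big)\\
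&\le(2e^2\eta/t_0)^{|S|}\,\PP(S\text{ is active}).
\end{align*}
The last step uses $t_j-\eta>t_0$. Summing over $S$ and using the claim gives $\E\,\mathcal N\le\sum_{s\ge0}q^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:generic}]
On $\mathcal P_\sigma$ we have $l/2\le\tilde l\le3l/2$. So $\tilde l$ satisfies \eqref{H0} and \eqref{H1}, we may take $G=3Ld$, and the $1$-optimal paths have duration at most a deterministic $T_*$. Choose $\vartheta\in(0,1)$ with $\kappa=(1-\vartheta)/(2r+6+8\vartheta)$. For large $k$ put
\[
\rho=2^{-k},\qquad\eps_k=\rho^{\,r+3+4\vartheta},\qquad\tau=\rho^{(1-\vartheta)/2}=\eps_k^\kappa .
\]
During a time interval of length $\rho$, a path meets the supports of at most $n_0$ functions $\psi_{k,j}$, where $n_0$ depends only on $n$ and $\sup|f|$. Put $t_0=\rho/(4n_0)$. Draw auxiliary independent thresholds $t_j$, $j\in\mathcal J_k$, as in Lemma \ref{l:iso}.

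\emph{Step 1: counting patterns.} Fix $x$, and condition on the coefficients of $\Psi$ at all levels other than $k$. To a path from $x$ of duration at most $T_*$ attach the numbers $o_j=\int\psi_{k,j}(y)\,dt$, and the value $c$ of $J$ computed without level $k$. Let $Z$ be the closed convex hull of these pairs. Apply Lemma \ref{l:iso} with $b=\sigma\rho^r$, $\xi_j=b\,\xi_{k,j}$, $T=T_*$ and tolerance $\eps_k$. It gives a number $\mathcal N_k(x)$ with
\[
\E\big(\mathcal N_k(x)-1\big)\le C\rho^{2\vartheta},
\]
where $C$ is deterministic. The set $Z$ depends continuously on $x$ and on the conditioned part of the cost, so $\mathcal N_k$ is jointly measurable. By Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{e:BC}
\int_\Omega\mathcal N_k\,dx\le|\Omega|+\rho^\vartheta\qquad\text{for all large }k.
\end{equation}
Fix an outcome in $\mathcal P_\sigma$ with this property. From now on optimality refers to $\tilde l$, and constants may depend on $\tilde l$. Every $\eps_k$-optimal path from $x$ gives a point of $Z_{\eps_k}$. So these paths have at most $\mathcal N_k(x)$ patterns.

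\emph{Step 2: paths with the same pattern are close.} Let $\gamma,\gamma'$ be $\eps_k$-optimal paths from $x$ with the same pattern. We show that $\|\hat\gamma-\hat\gamma'\|_\infty\le C_1\rho$. By \eqref{e:clock}, $|s_\gamma-s_{\gamma'}|\le2\eps_k$, so it is enough to compare the two curves at $s\le s_\gamma$. If $s_\gamma=O(\rho)$, both stay within $C\rho$ of $x$.

Otherwise, within distance $C\rho$ of $\hat\gamma(s)$ there is a piece of $\gamma$ of duration $\rho$ along which the remaining cost exceeds $\eps_k$. By \eqref{e:clock} this piece lies in $\Omega$, where $\sum_{j\in\mathcal J_k}\psi_{k,j}=1$. So it meets the support of some $\psi_{k,j}$ with $o_j\ge\rho/n_0>t_j$. This $j$ belongs to the common pattern, and hence $\gamma'$ meets the same support, at a point $\hat\gamma'(s')$ with $s'\le s_{\gamma'}$. Thus $|\hat\gamma(s)-\hat\gamma'(s')|\le C\rho$. Since the value function is Lipschitz, \eqref{e:clock} gives $|s-s'|\le C\rho$. Therefore $|\hat\gamma(s)-\hat\gamma'(s)|\le C_1\rho$.

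\emph{Step 3: conclusion.} We have shown that $N(x,\eps_k,C_1\rho)\le\mathcal N_k(x)$. Run RRA with parameters $\eps_k/4$ and $\tau$. Since $\rho/\tau^2=\rho^\vartheta$, \eqref{e:mean} and \eqref{e:BC} show that the mean of $\int_\Omega\nn$ over the shifts and $\theta$ is at most $(1+C\rho^\vartheta)|\Omega|$. For a suitable choice of these, \eqref{e:tree} gives
\[
|\Sigma_i|\le(1+C\rho^\vartheta)|\Omega|/m+C\tau^{n-1}.
\]
Given a small $\eps$, take the largest $k$ with $\eps_k\ge4C_0\eps$, and apply Proposition \ref{p:cover}. This proves the theorem with $\nu=\vartheta/(r+3+4\vartheta)$.
\end{proof}

\begin{remark}
The reconstruction in this proof needs only polynomially many coarse problems. Write $\eps$ for the parameter of RRA. By Gronwall's lemma, $v_w$ is Lipschitz with constant $C/\tau$. So each retained word is counted by $\nn$ on a ball of radius $c\eps\tau$ centred in $\Ob$. Outside $\Omega$ we have $N=1$, since nearly optimal paths from there have length $O(\eps)$. Hence \eqref{e:mean} bounds the mean number of Cauchy problems \eqref{e:rec} by $C(\eps\tau)^{-n}$.

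The margin in \eqref{e:sand} lets us take each $E_w$ to be a finite union of cubes intersected with $\Ob$. Its number of fine nodes is then asymptotically proportional to its volume. Finally, since $\nn\ge1$, random shifts give at most twice the mean overlap with probability at least $1/2$.
\end{remark}

\subsection{Smooth problems}

We now add two hypotheses.
\begin{itemize}
\item[(H2)] $A$ is convex, $f$ is affine in $a$ and $l$ is convex in $a$. Both have bounded Lipschitz first derivatives in $(x,a)$. Every compact subset of $\{H=0\}$ has a neighbourhood on which, for some Lipschitz map $a^*$ and some $c>0$,
\[
H(x,p)+f(x,a)\cdot p+l(x,a)\ge c\,|a-a^*(x,p)|^2\qquad(a\in A).
\]
\item[(H3)] The restriction of $v$ to $\Ob$ extends to a function $\bar v$ that is a $C^{1,1}$ solution of $H(x,D\bar v)=0$ in a neighbourhood of $\partial\Omega$.
\end{itemize}
The inequality in (H2) holds if $l$ is uniformly convex in $a$. It also holds for the eikonal equation $|Dv|=l(x)$, where $f=a$, $A$ is the closed unit ball and $a^*=-p/|p|$. Hypothesis (H3) follows from the method of characteristics if $\partial\Omega$ is $C^2$, $H$ is $C^2$ near its zero set, and at each boundary point some velocity points strictly outward. In particular, all the hypotheses hold for the eikonal equation with a $C^2$ cost on a $C^2$ domain.

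In this setting the exit point alone is a sufficient label. For the cubes $Q$ of a uniformly shifted grid of side $\delta$, put
\[
v_Q(x)=\inf\{J(\gamma)+\dist(y(T),Q):\gamma\text{ from }x\},
\]
and choose sets $E_Q$ as in \eqref{e:sand}. Up to the way the exit cost is imposed, these are the sets of \cite{F} for the boundary pieces $Q\cap\partial\Omega$.

\begin{theorem}\label{t:smooth}
Assume {\rm(H0)--(H3)}, and put $\mu=m\,\eps^{(n-1)/2}$. For all $m\ge1$ and all small $\eps$,
\[
m\,\beta_l(m,\eps)\le|\Omega|+C\big(\mu^{1/n}+\mu\big).
\]
The bound is achieved by unions of sets $E_Q$, for a suitable grid and tolerance.
\end{theorem}

Write $\mathcal H(x,p,a)=f(x,a)\cdot p+l(x,a)$. By (H2), $a^*$ is the unique minimizer of $\mathcal H$. So the characteristic system
\[
\dot X=f(X,a^*(X,P)),\qquad\dot P=-D_x\mathcal H(X,P,a)\big|_{a=a^*(X,P)}
\]
is Hamiltonian and preserves $\{H=0\}$. Over bounded times, its solutions through the points $(z,D\bar v(z))$, $z\in\partial\Omega$, fill a compact subset of $\{H=0\}$. The system is Lipschitz near this subset.

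\begin{lemma}\label{l:shadow}
Assume {\rm(H0)--(H3)}. There are $R,C$ such that the following holds for small $\eps$. Let $(y,a)$ be an $\eps$-optimal trajectory from $x$, with exit point $z=y(T)$. Let $p$ solve $\dot p=-D_x\mathcal H(y,p,a)$, $p(T)=D\bar v(z)$. Then:
\begin{itemize}
\item[(a)] $p(0)$ belongs to the compact convex set $K_\eps(x)$ of vectors $\pi$ with $|\pi|\le R$ and
\[
v(x')\le v(x)+\eps+\pi\cdot(x'-x)+R|x'-x|^2\qquad\text{for all }x'\in\Ob;
\]
\item[(b)] $(y,p)$ stays within $C\sqrt\eps$ of the characteristic that passes through $(z,D\bar v(z))$ at time $T$;
\item[(c)] for two such trajectories from the same point, $|z-z'|\le C(|p(0)-p'(0)|+\sqrt\eps)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both $T$ and $|p|$ are bounded. Let $(\tilde y,\tilde a)$ be a path on $[0,T]$ from $x'\in\Ob$, and put $\Delta=|x'-x|+\|\tilde a-a\|_{L^2}$. Then $\|\tilde y-y\|_\infty\le C\Delta$. If $\Delta$ is below a fixed constant, $\tilde y$ stays in the domain of $\bar v$ and ends where $\bar v$ is $C^{1,1}$. The function $\bar v(\tilde y(t))+\int_0^tl(\tilde y,\tilde a)$ is nondecreasing, by dynamic programming in $\Omega$ and by the equation near $\partial\Omega$. Hence
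\[
v(x')\le\int_0^Tl(\tilde y,\tilde a)\,dt+p(T)\cdot(\tilde y(T)-z)+C\Delta^2 .
\]
Integrating the derivative of $p\cdot(\tilde y-y)$, and expanding $\mathcal H$ to first order in $x$, we obtain
\begin{equation}\label{e:exp}
v(x')\le v(x)+\eps+p(0)\cdot(x'-x)+\int_0^T\!\big[\mathcal H(y,p,\tilde a)-\mathcal H(y,p,a)\big]dt+C\Delta^2 .
\end{equation}
Taking $\tilde a=a$ gives the inequality in (a) for $x'$ near $x$. Enlarging $R$ gives it for all $x'$.

For (b), fix $r_0$ such that (H2) applies within distance $r_0$ of the characteristics. Let $[t_1,T]$ be the largest interval on which $(y,p)$ is within $r_0$ of the given one. On this interval put $\bar a=a^*(y,p)$ and $\tilde a=a+\theta(\bar a-a)$, where $\theta$ is a small constant. Elsewhere put $\tilde a=a$. By convexity and (H2), inequality \eqref{e:exp} with $x'=x$ gives
\[
(c\theta-C\theta^2)\,\|a-\bar a\|_{L^2(t_1,T)}^2\le\eps .
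\]
So on $[t_1,T]$ the pair $(y,p)$ solves the characteristic system with an error $O(\sqrt\eps)$ in $L^1$. Gronwall's lemma gives the bound in (b) there. Since $C\sqrt\eps<r_0$, it follows that $t_1=0$.

For (c), suppose $T\le T'$ and put $D=|p(0)-p'(0)|+\sqrt\eps$. By (b), the two characteristics are within $CD$ at time $0$, hence on all of $[0,T]$. So $|y'(T)-z|\le CD$ and $v(y'(T))\le CD$. By \eqref{e:clock}, the rest of the second trajectory has length at most $CD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
By Proposition \ref{p:cover}, it is enough to cover the $\eps$-optimal trajectories by sets satisfying the stated bound. Let $\sqrt\eps\le\delta\le1$. An $\eps$-optimal trajectory that ends in $Q$ lies in $E_Q$.

Conversely, suppose $x\in\Ob$ and $v_Q(x)<v(x)+4\eps$. Then a $4\eps$-optimal path from $x$ ends within $4\eps$ of $Q$. If it meets $\partial\Omega$, stop it at the first such time. Otherwise append an $\eps$-optimal trajectory. By Lemma \ref{l:basic}, we obtain a $5\eps$-optimal trajectory from $x$ that ends within $C\eps$ of $Q$. The characteristics depend on $z$ in a Lipschitz way, so Lemma \ref{l:shadow}(b) places $E_Q$ within $C\delta$ of one curve of bounded length. Thus
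\begin{equation}\label{e:tube}
|E_Q|\le C\delta^{n-1}.
\end{equation}

Write $K(x)=K_{5\eps}(x)$. Fix a grid of side $\sqrt\eps$, and let $k(x)$ be the number of its cubes that meet $3Rx-K(x)$. We claim that
\begin{equation}\label{e:minty}
\int_\Omega k(x)\,dx\le C .
\end{equation}
Let $\pi\in K(x)$ and $\pi'\in K(x')$. Adding the two defining inequalities gives
\[
\big((3Rx-\pi)-(3Rx'-\pi')\big)\cdot(x-x')\ge R|x-x'|^2-10\eps .
\]
So the closed set of points $x$ for which a given cube is counted has diameter $O(\sqrt\eps)$. Only $O(\eps^{-n/2})$ cubes are ever counted, and \eqref{e:minty} follows.

Now let $\nn(x)$ be the number of cubes $Q$ with $v_Q(x)<v(x)+4\eps$. We show that
\begin{equation}\label{e:over}
\E\,\nn(x)\le1+C\,k(x)\sqrt\eps/\delta .
\end{equation}
Suppose first that $\diam K(x)\le\delta$. By convexity, $\diam K(x)\le Ck(x)\sqrt\eps$. By Lemma \ref{l:shadow}(c), all the cubes counted by $\nn(x)$ meet a set, independent of the shift, of diameter at most $C\min\{\delta,k(x)\sqrt\eps\}$. Then \eqref{e:shift} gives \eqref{e:over}.

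If $\diam K(x)>\delta$, take a maximal $(2+\sqrt n)\delta$-separated subset of $K(x)$, and let $j$ be its size. Lemma \ref{l:shadow}(c) gives $\nn(x)\le Cj$. Each of the $j$ points is an end of a segment of length $\delta/2$ in $K(x)$, and these segments are more than $\sqrt{n\eps}$ apart. Hence $k(x)\ge cj\delta/\sqrt\eps$, and \eqref{e:over} holds again.

By \eqref{e:minty} and \eqref{e:over}, some shift gives $\sum_Q|E_Q|\le|\Omega|+C\sqrt\eps/\delta$. Group the nonempty sets $E_Q$ into $m$ blocks as in step 2 of RRA, and let $\Sigma_i$ be the union of block $i$. By \eqref{e:tube},
\[
m|\Sigma_i|\le|\Omega|+C\sqrt\eps/\delta+Cm\delta^{n-1}.
\]
Take $\delta=\sqrt\eps\,\mu^{-1/n}$ if $\mu\le1$, and $\delta=\sqrt\eps$ otherwise.
\end{proof}

\subsection{Some examples: the limits of the method}

In this subsection the equation is $|Dv|=l(x)$, so $f=a$ and $A$ is the closed unit ball. We first show that no choice of local solvers avoids the covering problem.

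\begin{lemma}\label{l:nec}
Let $\{\Sigma_i\}$ be an $\eps$-independent decomposition for $l$, and let $l'=l'(x)$ be a running cost with $\|l'-l\|_\infty<\eps$. Then every optimal trajectory for $l'$ from a point $x\in\Omega$ lies in some $\Sigma_i$.
\end{lemma}

\begin{proof}
The trajectory is a simple arc $\Gamma$, which meets $\partial\Omega$ only at its end. Take a small smooth $\varphi_1\ge0$ whose zero set is $\Gamma$. Then $v_{l'+\varphi_1}(x)=v_{l'}(x)$. Let $i$ attain the minimum in \eqref{e:min} for the cost $l'+\varphi_1$.

Suppose that $\Gamma\not\subset\Sigma_i$. Since $\Sigma_i$ is closed, it misses an inner point $x^*$ of $\Gamma$. Take a small smooth $\varphi_2\ge0$ that vanishes on $\Sigma_i$ and is positive at $x^*$. The solver $W_i$ does not see $\varphi_2$, so $v_{l'+\varphi_1+\varphi_2}(x)\le v_{l'}(x)$. An optimal trajectory for $l'+\varphi_1+\varphi_2$ exists, and $\varphi_1+\varphi_2$ must vanish along it. It therefore stays in $\Gamma\setminus\{x^*\}$ and cannot reach $\partial\Omega$, a contradiction.
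\end{proof}

Write $x=(t,z)\in\R\times\R^{n-1}$. We say that $\Omega$ has a \emph{flat piece} if, after a similarity, $\Omega\cap(-3,3)^n=\{t>0\}\cap(-3,3)^n$. Then $d=t$ in $\Ob$ near the cylinder $U=[0,1]\times\{|z|\le1\}$.

Our examples have the following form. Let $\phi\in C^1(\R^n)$ be supported in $U$, with $|D\phi|\le1/2$, and put $l_\phi=|e_1+D\phi|$. Along any path, $d+\phi$ decreases at a rate at most $l_\phi$. Equality holds on the graphs in $U$ of the solutions of
\begin{equation}\label{e:ode}
z'(t)=\frac{D_z\phi}{1+\partial_t\phi},
\end{equation}
run at unit speed down to $t=0$. Since $d+\phi=0$ on $\partial\Omega$, these graphs are optimal trajectories for $l_\phi$.

\begin{proposition}\label{p:sharp}
Let $\Omega$ have a flat piece and let $l\equiv1$. For all $m$ and all small $\eps$,
\[
m\,\beta_l(m,\eps)\ge c\,\big(m\,\eps^{(n-1)/2}\big)^{1/2}.
\]
\end{proposition}

\begin{proof}
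Take a smooth $\chi\ge0$ supported in $(\frac14,\frac34)$ with integral $1$, and a smooth cut-off $\Xi$ on $\R^{n-1}$ equal to $1$ on the unit ball. For $|z_0|\le\frac12$ and $|b|\le c_1\sqrt\eps$, put
\[
\phi(t,z)=\chi(t)\,b\cdot(z-z_0)\,\Xi\big((z-z_0)/\sqrt\eps\big).
\]
Then $|\partial_t\phi|\le Cc_1\eps$ and $|D_z\phi|\le Cc_1\sqrt\eps$. So $\|l_\phi-1\|_\infty<\eps$ if $c_1$ is small.

The solution of \eqref{e:ode} equal to $z_0$ for $t\ge\frac34$ stays where the cut-off is $1$. For $t\le\frac14$ it equals $z_0-\lambda(b)b$, where $\lambda(b)\in[\frac12,2]$ is continuous in $b$. By the intermediate value theorem, it can be made to end at any $z_1$ with $|z_1-z_0|\le c_1\sqrt\eps/2$.

By Lemma \ref{l:nec}, the sets $\Sigma_i\times\Sigma_i$ therefore cover all pairs $((t,z_0),(t',z_1))$ with $\frac34\le t\le1$, $0\le t'\le\frac14$ and $z_0,z_1$ as above. These pairs have measure $c\,\eps^{(n-1)/2}$. Hence $m\max_i|\Sigma_i|^2\ge c\,\eps^{(n-1)/2}$.
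\end{proof}

Since $\Omega$ may be smooth, the threshold in Theorem \ref{t:smooth} cannot be improved. The next theorem shows that the regularity of the cost cannot be lowered either. By $C^\alpha$ we mean bounded functions of class $C^{0,\alpha}$ if $\alpha\le1$, and of class $C^{1,\alpha-1}$ if $1<\alpha<2$, with finite global norm.

\begin{theorem}\label{t:rough}
Let $0<\alpha<2$ and $q=2/(2-\alpha)$, and consider the eikonal equation.
\begin{itemize}
\item[(a)] For every running cost $l\in C^\alpha$, every $m\ge2$ and every $\eps\le(\log m)^{-q\alpha}$,
\[
\beta_l(m,\eps)\le C(\log m)^{-q(n-1)}.
\]
\item[(b)] If $\Omega$ has a flat piece, there is a running cost $l\in C^\alpha$ such that, for every $m\ge2$ and every $\eps>0$,
\[
\beta_l(m,\eps)\ge c(\log m)^{-q(n-1)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of {\rm(a)}]
We may assume that $m$ is large. For small $\tau$ put $\delta=\tau^q$ and $\eta=\delta/\tau$, so that $\eta^2=\delta^\alpha$. Mollify $l$ at scale $\delta$ with an even nonnegative kernel. The result $l_\delta$ satisfies $\|l-l_\delta\|_\infty\le C\eta^2$ and $\|D^2l_\delta\|_\infty\le C\delta^{\alpha-2}=C\tau^{-2}$. So $\ell(x)=l_\delta(\tau x)$ is bounded in $C^2$ and bounded away from zero, uniformly in $\tau$.

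Let $\|l'-l\|_\infty\le\eta^2$, and take a $\tau\eta^2$-optimal trajectory for $l'$. Each of its arcs is $\tau\eta^2$-optimal among paths with the same ends. Dilate the trajectory by $1/\tau$ and parametrize it by arc length. We obtain a curve $y$ of length at most $C/\tau$, whose arcs of length at most $2$ minimize $\int\ell(y)|\dot y|$ up to $C\eta^2$. We count such curves up to uniform distance $\eta$.

On a parameter interval $I$ of length at most $2$, choose $p$ with $\dot p=D\ell(y)$ such that $e=\ell(y)\dot y-p$ has mean zero. Let $\varphi$ vanish at the ends of $I$, with $\dot\varphi=-\theta e$. Since $|\dot y+\dot\varphi|\le1+\dot y\cdot\dot\varphi+\frac12|\dot\varphi|^2$, replacing $y$ by $y+\varphi$ lowers the integral by at least $(\theta-C\theta^2)\|e\|_{L^2}^2$. Taking for $\theta$ a small constant gives
\begin{equation}\label{e:EL}
\dot p=D\ell(y),\qquad|p|\le C,\qquad\|\dot y-p/\ell(y)\|_{L^2(I)}\le C\eta .
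\end{equation}
If two such pairs $(y,p)$ and $(\tilde y,\tilde p)$ are within $C\eta$ at one point of $I$, Gronwall's lemma gives
\begin{equation}\label{e:H1}
\|y-\tilde y\|_{L^\infty(I)}+\|\dot y-\dot{\tilde y}\|_{L^2(I)}\le C\eta .
\end{equation}
By the Arzel\`a--Ascoli theorem, a family of curves satisfying \eqref{e:H1} pairwise splits into at most $B$ classes of uniform diameter at most $\eta$ on $I$, where $B$ is a constant.

Remove from each curve a final piece shorter than $\eta$, so that its length $\lambda$ is a multiple of $\eta$. Sort the curves by $\lambda$, and by the value of $(y(0),p(0))$ up to $\eta$, where $p$ belongs to $I=[0,\min\{1,\lambda\}]$. Using \eqref{e:H1}, we get at most $\tau^{-C}$ classes of diameter at most $\eta$ on this first interval.

Suppose that a class has diameter at most $\eta$ on $[0,k]$, with $1\le k<\lambda$. Apply \eqref{e:EL} to two of its members on $I=[k-1,\min\{k+1,\lambda\}]$. On $[k-1,k]$, the function $p-\tilde p$ has oscillation $O(\eta)$, and $(p-\tilde p)/\ell(y)$ has integral $O(\eta)$. So $|p-\tilde p|\le C\eta$ there, and \eqref{e:H1} holds on $I$. The class thus splits into $B$ classes of diameter at most $\eta$ on $[0,\min\{k+1,\lambda\}]$.

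We end with at most $\tau^{-C}B^{C/\tau}\le e^{C_2/\tau}$ classes, where $C_2\ge1$. In the original scale, the trajectories of each class lie within $2\delta$ of one curve of bounded length. These closed neighbourhoods, intersected with $\Ob$, have volume $O(\delta^{n-1})$. With the state-constrained solvers they form an $\eta^2$-independent decomposition. Take $\tau=C_2/\log m$.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
We build chains of lens-shaped regions. The optimal trajectories spread out in each lens and meet again at its tip.

For $N=2,4,8,\dots$ and a small constant $c_1$, put
\[
\omega(t)=c_1\big(|\sin\pi Nt|/N\big)^q\quad\text{on }[0,1],
\]
and $\omega=0$ elsewhere. Fix a unit vector $e\in\R^{n-1}$, and a smooth $\Xi$ supported in $\{|\zeta|<3\}$ with $\Xi(\zeta)=|\zeta|^2$ for $|\zeta|\le2$. Define
\[
\phi_N(t,z)=\tfrac12\,\omega\,\omega'\,\Xi(\zeta),\qquad\zeta=\frac{z-e/N}{\omega(t)},
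\]
and $\phi_N=0$ where $\omega=0$. For small $c_1$, the supports of the $\phi_N$ are disjoint and lie in $U$. Put $\phi=\sum_N\phi_N$ and $l=l_\phi$.

\emph{Regularity.} For $t\in[0,1]$ let $s=\dist(t,N^{-1}\Z)$. Then $\omega$ is comparable to $c_1s^q$, and $|\omega^{(i)}|\le C\omega/s^i$ for $i\le4$. Hence, with $C$ independent of $N$ and $c_1$,
\begin{equation}\label{e:phi}
|\partial_t^iD_z^j\phi_N|\le Cs^{-1-i}\omega^{2-j}\qquad(i+j\le3).
\end{equation}
In particular $|D\phi_N|\le Cc_1s^{q-1}$. Since $q>1$, it follows that $\phi\in C^1$ and $|D\phi|\le\frac12$.

We have $l^2=1+\sum_Nh_N$, where $h_N=2\partial_t\phi_N+|D\phi_N|^2$. By \eqref{e:phi}, the bound $\omega\le Cs$ and the identity $2q-2=q\alpha$,
\[
|D^jh_N|\le C(\omega/s)^2\omega^{-j}\le C\omega^{\alpha-j}\qquad(j=0,1,2)
\]
wherever $\omega>0$. Put $(g,\alpha')=(h_N,\alpha)$ if $\alpha\le1$, and $(g,\alpha')=(Dh_N,\alpha-1)$ otherwise. Then $|g|\le C\omega^{\alpha'}$ everywhere, and $|Dg|\le C\omega^{\alpha'-1}$ where $\omega>0$. For small $c_1$, the function $\omega$ is $1$-Lipschitz.

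If $|x-x'|<\omega(t)/2$, the bound on $Dg$ gives $|g(x)-g(x')|\le C|x-x'|^{\alpha'}$. Otherwise $\omega\le3|x-x'|$ at both points, and the bound on $g$ gives the same conclusion. So the $h_N$ are uniformly bounded in $C^\alpha$. Their supports are disjoint, and their series converges uniformly, together with its gradient if $\alpha>1$. Thus $l^2\in C^\alpha$. Since $l\ge\frac12$, also $l\in C^\alpha$.

\emph{Optimal trajectories.} Where $|\zeta|<2$ we have $\phi=\frac{\omega'}{2\omega}|z-e/N|^2$, and \eqref{e:ode} becomes
\[
\zeta'=-\frac{\omega'}{\omega}\,\frac{\partial_t\phi}{1+\partial_t\phi}\,\zeta .
\]
By \eqref{e:phi}, the coefficient is at most $Cc_1^2s^{2q-3}$ in absolute value. Since $q>1$, its integral over a period is less than $\log2$ for small $c_1$. Consider the lenses
\[
L_j=\{(j-1)/N<t<j/N,\ |\zeta|\le1\},\qquad j=1,\dots,N .
\]
The solution through any point of $L_j$ keeps $|\zeta|<2$ over the whole period. It therefore joins the tips $(j/N,e/N)$ and $((j-1)/N,e/N)$. These arcs can be concatenated freely. So for any choice of one point in each lens, some optimal trajectory passes through all $N$ points.

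\emph{Counting.} By Lemma \ref{l:nec}, the product $L_1\times\dots\times L_N$ is covered by the $m$ sets $\prod_j(\Sigma_i\cap L_j)$. The lenses are disjoint and have a common volume, at least $cN^{-1-q(n-1)}$. By the inequality of arithmetic and geometric means,
\[
|L_1|^N\le\sum_{i=1}^m\prod_{j=1}^N|\Sigma_i\cap L_j|\le m\Big(\frac{\max_i|\Sigma_i|}{N}\Big)^N .
\]
Thus $\max_i|\Sigma_i|\ge c\,m^{-1/N}N^{-q(n-1)}$. Take for $N$ the least power of two that is at least $\max\{2,\log m\}$.
\end{proof}

\section{Conclusions}

For undiscounted exit problems satisfying \eqref{H0} and \eqref{H1}, both difficulties raised in \cite{F} can be overcome for almost every running cost, in the sense of Theorem \ref{t:generic}. Imbalance is removed by repeating the reconstruction at successive levels of the cost, and the overlap then decays like a power of the coarse accuracy. For smooth problems satisfying (H2) and (H3), a partition of the boundary is enough, and it reaches the optimal threshold of $\eps^{-(n-1)/2}$ processors. Theorem \ref{t:rough}, with $1\le\alpha<2$, shows that the perturbation in Theorem \ref{t:generic} cannot be omitted, for any method of the form \eqref{e:min}.

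Our estimates concern the volumes of the sub-domains and the exactness of the assembly. We have not analysed the discretization error of particular local solvers, and we have not treated discounted problems or games. We do not know the best exponent $\kappa$ in Theorem \ref{t:generic}.

\end{document}
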